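\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}

\title{Semi-Verified PAC Learning with Comparisons:\\ A Tight Trade-off between Verified Queries,\\ Crowd Labels and Worker Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
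We study how many queries to a trusted oracle are needed to PAC learn threshold functions from crowd labels and pairwise comparisons, when an $\alpha$ fraction of the label workers have Massart noise of rate $\eta$ and the others are adversarial. The algorithm of Zeng and Shen (2023) verifies $O(1/\alpha)$ labels and tests workers on all of them. We determine how far this can be improved. Suppose that the crowd gives $Q$ labels in total and that each worker gives at most $r$. Let $t=\lfloor r/2\rfloor$ and $\Gamma=\alpha^{-1/(2t)}/(1-2\eta)$. For $2\le r\le c\log(1/\alpha)$, we prove that learning to error $\epsilon$ takes
\[
\Omega\Big(\min\Big\{\log\frac1\epsilon,\ t\Gamma+\frac{t\Gamma^2}{\log Q}\Big\}\Big)
\]
verified queries, even if comparisons are free and correct. We match this bound up to a constant factor once $Q$ exceeds a fixed polynomial in $\Gamma^t$ and $\log(1/\epsilon)$. For example, with two labels per worker the optimum is $\Theta(1/(\alpha\log(1/\alpha)))$ on a polynomial label budget, and $\Theta(1/\sqrt\alpha)$ on an unlimited one. A third label per worker does not change these rates, but a fourth halves both exponents.
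\end{abstract}

\section{Introduction}\label{sec:intro}

Crowdsourced PAC learning asks for an accurate classifier when the annotations come from workers of unknown quality \cite{ABHM17}. If most workers are adversarial, the crowd alone cannot identify the target. The semi-verified model \cite{CSV17} therefore gives the learner a little trusted information, here in the form of an oracle that answers correctly. Queries to this oracle, called \emph{verified queries}, are the scarcest resource in the model.

Zeng and Shen \cite{ZS23} combined verified queries with pairwise comparisons to obtain a learner that needs few labels. It sorts instances by comparisons and then locates the change of label by a semi-verified binary search. When the label workers disagree, it verifies a label and prunes those who got it wrong. If an $\alpha$ fraction of them are reliable, it verifies $O(1/\alpha)$ labels, whatever the target error.

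Pruning has a further cost. To draw a worker from the pruned pool, one tests workers on the examples verified so far \cite{ABHM17}. So the \emph{load}, the largest number of labels asked of one worker, is also of order $1/\alpha$. There are thus three label resources, and we ask how they constrain one another.

\begin{quote}
Once comparisons have sorted the data, how many verified labels are needed for a given number of crowd labels and a given load?
\end{quote}

\subsection{Warmup: the two extreme loads}

Let $\cX$ be the instance space and $D$ a distribution on it. The class $\cH=\{\sign f: f\in\mathcal F\}$ has VC-dimension $d$, and the target is $h^*=\sign f^*\in\cH$. An $(\epsilon,\delta)$-learner returns, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{x\sim D}(h(x)\ne h^*(x))\le\epsilon$. Its queries concern instances drawn from $D$. A label query asks for $h^*(x)$, and a comparison query asks for $\sign(f^*(x)-f^*(x'))$.

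We describe a label worker by a function $g:\cX\to[-1,1]$. Each time the worker is asked about $x$, it returns an independent $\pm1$ label with mean $g(x)$. A \emph{pool} is a distribution over workers. Write $\gamma=1-2\eta$, where $\eta\in[0,1/2)$.

\begin{assumption}\label{as:label}
The label pool is a mixture $\cP=\alpha\cP_{\rm good}+(1-\alpha)\cP_{\rm bad}$. The pool $\cP_{\rm bad}$ is arbitrary, and $\E_{g\sim\cP_{\rm good}}[g(x)h^*(x)]\ge\gamma$ for every $x$.
\end{assumption}

This covers the Massart workers of \cite{ZS23}, whether their noise is fresh or persistent. The reliable workers in our lower bounds simply make independent errors at a fixed rate of at most $\eta$. Folklore symmetry arguments give the following.

\begin{theorem}\label{thm:warm}
Let $\alpha\le1/2$, $\epsilon\le1/4$ and $\delta\le1/3$. Under Assumption~\ref{as:label}, an $(\epsilon,\delta)$-learner for thresholds on the line needs $\Omega(\min\{\log\frac1\epsilon,\log\frac1\alpha\})$ verified queries. If its load is one, it needs $\Omega(\log\frac1\epsilon)$.
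\end{theorem}

\begin{remark}
The first bound is exponentially smaller than the upper bound of \cite{ZS23}. The second says that at load one the crowd is useless, since the oracle alone can run a binary search. Neither shows what happens between the two extremes.
\end{remark}

\subsection{Main results}

Let $m_V$ and $m_L$ be the numbers of verified queries and crowd labels. For a load $r\ge2$, put
\begin{equation}\label{eq:Gamma}
t=\lfloor r/2\rfloor,\qquad \Gamma=\frac{\alpha^{-1/(2t)}}{1-2\eta}.
\end{equation}
Our first result is a lower bound for all learners. They may choose questions adaptively, return to earlier workers, and use unlimited time and unlabeled data.

\begin{theorem}[Theorem~\ref{thm:lower}, informal]\label{thm:lower-inf}
Let $2\le r\le c\log(1/\alpha)$. A learner for thresholds on the line with load $r$ and $m_L\le Q$ needs $m_V=\Omega(\min\{\log\frac1\epsilon,\ t\Gamma+t\Gamma^2/\log Q\})$, even with free and correct comparisons.
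\end{theorem}

For the matching algorithm we adopt the other two assumptions of \cite{ZS23}.

\begin{assumption}\label{as:comp}
A $\beta$ fraction of the comparison workers make independent errors, each with probability at most some $\eta'<\beta/16$. The others are adversarial.
\end{assumption}

\begin{assumption}\label{as:pac}
An efficient algorithm $(\epsilon,\delta)$-learns $\cH$ from $m_{\epsilon,\delta}=O(\frac1\epsilon(d\log\frac1\epsilon+\log\frac1\delta))$ correctly labeled instances.
\end{assumption}

\begin{theorem}[Theorem~\ref{thm:upper}, informal]\label{thm:upper-inf}
Suppose that Assumptions~\ref{as:label}--\ref{as:pac} hold, and fix $d,\delta,\beta$. For every $Q\ge((2\Gamma)^t\log\frac1\epsilon)^{O(1)}$, there is a learner for $\cH$ with load at most $r$ and $m_L\le Q$ that attains the bound of Theorem~\ref{thm:lower-inf} up to a constant factor.
\end{theorem}

The table shows the best bound on $m_V$ that holds for all $\epsilon$, with $\eta,d,\delta,\beta$ fixed and $\alpha\to0$. The lower bounds in the middle column follow by taking $\epsilon=2^{-\lceil1/\alpha\rceil}$.

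\begin{center}
\begin{tabular}{lll}
\toprule
Load $r$ & $m_L\le\poly(\frac1\alpha,\log\frac1\epsilon)$ & $m_L$ unlimited\\
\midrule
$2$ or $3$ & $\Theta(\alpha^{-1}/\log\frac1\alpha)$ & $\Theta(\alpha^{-1/2})$\\
$4$ or $5$ & $\Theta(\alpha^{-1/2}/\log\frac1\alpha)$ & $\Theta(\alpha^{-1/4})$\\
$2t$ or $2t+1$, $t$ fixed & $\Theta(\alpha^{-1/t}/\log\frac1\alpha)$ & $\Theta(\alpha^{-1/(2t)})$\\
at least $\log\frac1\alpha$ & $\Theta(\log\frac1\alpha)$ & $\Theta(\log\frac1\alpha)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The comparison-equipped learner of \cite{ZS23} belongs to the middle column. It uses $O(1/\alpha)$ verified labels at load $O(1/\alpha)$ and requires $\eta<\alpha/16$. The first row shows that load two already gives a smaller count, for any fixed label noise $\eta<1/2$, but that at this load the gain is only a logarithmic factor. At logarithmic load the gain is exponential.
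\end{remark}

\begin{remark}
We restrict the load of the label workers only, since labels are the expensive annotation in this model. Sorting is done as in \cite{ZS23} and costs $O(1/\beta)$ verified comparisons.
\end{remark}

\subsection{Overview of techniques}

\noindent\textbf{Hiding a threshold in the low moments.}
A learner with load $r$ sees only the moments of the pool up to order $r$. We take a reference pool that reveals little, and find a bounded signed weight under which its even moments are those of a reliable worker. Subtracting a small multiple of the weighted pool makes room for reliable workers without changing any visible moment. To build the weight, we write the threshold with $S$ digits of $b$ bits each. A digit costs a factor $O(b)$ per question, which is the Fourier norm of a square wave. The digits combine at a further cost of only $O(\sqrt{S/t})$ per question, because each perturbs the weight in a purely imaginary direction. Hence $S\approx t\Gamma^2/b^2$ digits can be hidden. The reference pool allows no more than testing guesses for a digit, so for $b\approx2\log Q$ at least half the bits must come from the oracle.

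\medskip
\noindent\textbf{Searching without pruning workers.}
The algorithm keeps a linear form in a worker's answers, with a large mean over the reliable workers. It makes sure that the $2t$-th moment of this form over the whole pool grows slowly. These two properties can coexist for only a few rounds. In a round, the crowd shortlists fewer than $2^b$ thresholds, and $b+1$ verified labels check the list. If the list misses the target, we add a row of the discrete Hilbert transform to the form. The row contributes $\Omega(\gamma b)$ for reliable workers, whereas a typical row contributes $O(1)$ for any worker.

\subsection{Additional notations and definitions}

The learner may draw any number of independent workers from the pool. Bounds on the load, $m_L$ and $m_V$ must hold on every run. Logarithms are natural unless a base is shown, and $\iu=\sqrt{-1}$. Two pools \emph{agree to order $r$} if they give the same value of $\E[g(x_1)\cdots g(x_p)]$ for all $p\le r$ and all instances $x_1,\dots,x_p$, with repetitions allowed.

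\section{Related Works}

The closest work is \cite{ZS23}. It builds on \cite{ABHM17}, which treated perfect workers, defined the load, and achieved load $O(1/\alpha)$ with $2/\alpha$ verified labels. Sorting before labeling appears in \cite{XZS17,KLMZ17}, and in \cite{ZS22} for crowds with a reliable majority. Recovery of a finite set of values from mostly adversarial workers with bounded load is studied in \cite{SVC16,MV18}. There the number of verified values grows as the error decreases. We know of no earlier lower bound that relates verified queries, crowd labels and load in the model with comparisons.

Exponents of the form $\alpha^{-1/k}$ are familiar from list-decodable mean estimation \cite{KS17,DKS18}. In particular, the statistical query bound of \cite{DKS18} hides a component of mass $\alpha$ by matching moments, and we use the same principle. Agreement to order $r$ is the bounded indistinguishability of \cite{BIVW16}. The difficulty here is to hide all thresholds in one reference pool of bounded functions, with sharp dependence on $r$.

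Several of our tools have been used for quantum ordered search: the Fourier norm of the square wave in \cite{FGGS99}, and the Hilbert matrix in \cite{HNS02}. Our random marking of prefixes is akin to the hashing in protocols for the greater-than function, which \cite{BV23} used to bound approximate degree. Our algorithm follows the pattern of the Perceptron and its polynomial-potential variants \cite{Nov62,GLS01}, with a missed shortlist in the role of a mistake.

\section{Main Constructions and Guarantees}

We first construct the hard pools and then give the algorithm. The proofs are in the appendices.

\subsection{Lower bound: pools that hide a threshold}\label{sec:lower}

Let $D$ be uniform on $\{0,\dots,n-1\}$. For $j$ in this set, let $y_j(i)=1$ if $i\ge j$ and $y_j(i)=-1$ otherwise. Thus $y_j$ is the sign of $i-j+\frac12$, and the answers to comparisons do not depend on $j$. If $n<1/\epsilon$, a learner with target $y_j$ must recover it exactly.

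Our first lemma reduces the problem to finding a bounded weight.

\begin{lemma}\label{lem:plant}
(a) Replacing a pool by one that agrees with it to order $r$ does not change the output distribution of a learner with load $r$.

(b) Let $g\sim\cR$, and let $W$ be a real random variable on the same probability space with $|W|\le A$. Suppose that for all $0\le p\le r$ and all $i_1,\dots,i_p$,
\begin{equation}\label{eq:weight}
\E\Big[W\prod_{k=1}^p g(i_k)\Big]=\one[p\text{ is even}]\prod_{k=1}^p\gamma\, y_j(i_k).
\end{equation}
Then some pool agrees with $\cR$ to order $r$ and gives mass at least $1/(2A)$ to the worker $\gamma y_j$.
\end{lemma}

Now let $M=2^b$ and $n=M^S$ for integers $b,S\ge1$. Write each number in base $M$ with $S$ digits, most significant first. Denote the $s$-th digit of $i$ by $i[s]$, and the string of the earlier digits by $i[{<}s]$. Let $\sigma_j(i)$ be the first place at which $i$ and $j$ differ, with $\sigma_j(j)=S$. We split the target into the pieces
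\[
y_{j,s}(i)=y_j(i)\,\one[\sigma_j(i)=s],\qquad s=1,\dots,S.
\]
The next lemma is the core of the construction. Its functions $G_s$ are the same for all targets, and only the weight depends on $j$.

\begin{lemma}\label{lem:field}
Let $z=\frac1{2e}\min\{1,\sqrt{t/S}\}$. There are jointly distributed random functions $G_1,\dots,G_S$ with values in the closed complex unit disc, and complex random variables $V_0,\dots,V_{n-1}$ with $|V_j|\le e^{2t}$, such that
\[
\E\Big[V_j\prod_{k=1}^p G_{s_k}(i_k)\Big]=\prod_{k=1}^p\frac{z}{4b}\,y_{j,s_k}(i_k)
\]
for all $j$, all $p\ge0$, and all pairs $(i_1,s_1),\dots,(i_p,s_p)$.
\end{lemma}

Polynomial extrapolation turns these functions into real workers and changes the factor $z/(4b)$ to $\gamma$.

\begin{proposition}\label{prop:pools}
There is an absolute constant $C_0>1$ with the following property. Suppose that $\alpha^{-1/(2t)}\ge C_0$ and $b\max\{1,\sqrt{S/t}\}\le\Gamma/C_0$.

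(a) There is a random array $Y(i,s)\in[-1,1]$ whose law does not depend on $j$ such that, for each $j$, the pool of workers $i\mapsto Y(i,\sigma_j(i))$ agrees to order $r$ with a pool that gives mass at least $\alpha$ to $\gamma y_j$.

(b) If also $S\le t$, there is a single pool that, for each $j$, agrees to order $r$ with a pool that gives mass at least $\alpha$ to $\gamma y_j$.
\end{proposition}

In part (a), a crowd label at $i$ reveals no more than $\sigma_j(i)$. This leads to the term $t\Gamma^2/\log Q$. In part (b) the crowd reveals nothing, which leads to the term $t\Gamma$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\eta\in[0,1/2)$, $2\le r\le c\log(1/\alpha)$, $\epsilon\le1/4$, $\delta\le1/3$ and $Q\in\{2,3,\dots,\infty\}$. Consider an $(\epsilon,\delta)$-learner for thresholds on the line under Assumption~\ref{as:label}, with load $r$, with $m_L\le Q$, and with unlimited correct comparisons. Then
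\[
m_V\ge c\min\Big\{\log\frac1\epsilon,\ t\Gamma+\frac{t\Gamma^2}{\log Q}\Big\}.
\]
The bound holds when the reliable workers make independent errors at rate exactly $\eta$, with either fresh or persistent noise.
\end{theorem}

\subsection{Matching algorithm: Algorithm~\ref{alg:search}}\label{sec:upper}

Let $x_1,\dots,x_n$ be sorted by $f^*$. By repeating $x_n$, we may assume that $n+1$ is a power of two. We seek the index $j^*\in\{1,\dots,n+1\}$ of the first positive instance, where $j^*=n+1$ if there is none. Fix an integer $b$ with $2\le b\le2\Gamma$, and set
\begin{equation}\label{eq:param}
M=2^b,\qquad S=\big\lceil t(170\,\Gamma/b)^2\big\rceil,\qquad \kappa=12e\sqrt{tS}.
\end{equation}
Note that $S\ge t$.

A \emph{form} is an expression $L(g)=\sum_k w_k\,g(z_k)$ with instances $z_k$ and real coefficients $w_k$. We write $\|L\|=\sum_k|w_k|$, and we add forms by concatenating their terms. The form is \emph{sound} if $w_kh^*(z_k)\ge0$ for every $k$. Its potential is
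\[
\Psi(L)=\E_{g\sim\cP}\Phi(L(g)),\qquad \Phi(u)=(1+u^2/\kappa^2)^t.
\]

\begin{lemma}\label{lem:potential}
A sound form satisfies $\Psi(L)\ge(\|L\|/(\kappa\Gamma))^{2t}$. For any form, $2t$ labels from one fresh worker give an unbiased estimate of $\Psi(L)$ whose absolute value is at most $\Phi(\|L\|)$.
\end{lemma}

\subsubsection{\textsc{Shortlist}}

A \emph{cell} is an interval of candidate values for $j^*$. Given disjoint cells $C_1<\dots<C_M$, define
\begin{equation}\label{eq:forms}
F_j(g)=\sum_{\substack{1\le i\le M,\ i\ne j\\ 1\le 2i-j\le M}}\frac{g(x_{\max C_i})}{i-j},\qquad j=1,\dots,M.
\end{equation}
The index $i=M$ never occurs in this sum, so all the instances in it exist. The condition on $2i-j$ makes the forms sum to zero. As a result, one of them has little effect on the potential.

\begin{lemma}\label{lem:step}
For every $j$ we have $b/3\le\|F_j\|\le3b$. For every form $L$,
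\[
\frac1M\sum_{j=1}^M\Psi(L+F_j)\le\Big(1+\frac t{2S}\Big)\Psi(L).
\]
\end{lemma}

Algorithm~\ref{alg:short} repeatedly removes a cell with such a form. It makes no verified query, and it may well remove $j^*$.

\begin{algorithm}[ht]
\caption{\textsc{Shortlist}}\label{alg:short}
\begin{algorithmic}[1]
\REQUIRE A form $L$.
\STATE $\cC\gets\{\{1,\dots,n+1\}\}$.
\WHILE{$|\cC|=M$ or some cell of $\cC$ is not a singleton}
\IF{$|\cC|<M$}
\STATE Replace a largest cell by its two halves.
\ELSE
\STATE Define $F_1,\dots,F_M$ by \eqref{eq:forms}, and estimate each $\Psi(L+F_j)$ to within $t/(4S)$.
\STATE Remove a cell $C_j$ with the smallest estimate, and store $F_j$ with it.
\ENDIF
\ENDWHILE
\STATE \textbf{return} the remaining singletons, called \emph{survivors}.
\end{algorithmic}
\end{algorithm}

\subsubsection{\textsc{Search}}

Call a maximal interval of non-survivors a \emph{gap}. The survivors and gaps divide the candidates into fewer than $2M$ intervals, so $b+1$ verified labels locate the interval that contains $j^*$. Locating the removed cell that contains $j^*$ could cost a number of labels that grows with $n$. The next lemma makes this unnecessary.

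\begin{lemma}\label{lem:sound}
Suppose that $j^*$ lies in a gap. Among the removed cells in that gap, the one removed last has a sound stored form.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Search}}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE Sorted instances $x_1,\dots,x_n$, and parameters $\alpha,\eta,t,b,\delta$.
\STATE $L\gets0$.
\FOR{$S$ rounds}
\STATE Run \textsc{Shortlist}$(L)$.
\STATE By binary search with verified labels, find the survivor or gap that contains $j^*$.
\STATE If it is a survivor, \textbf{return} it.
\STATE Otherwise add to $L$ the form stored with the cell removed last from this gap.
\ENDFOR
\STATE \textbf{return} failure.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:search}
Under Assumption~\ref{as:label}, Algorithm~\ref{alg:search} returns $j^*$ with probability at least $1-\delta$. It has load $2t$ and uses $O(t\Gamma^2/b)$ verified labels. With $\ell=\log_2(n+1)$, it uses at most $4^b(2\Gamma)^{O(t)}\,\ell\log(2\ell/\delta)$ crowd labels.
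\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:label}--\ref{as:pac} hold. Let $r\ge2$, let $b$ be an integer with $2\le b\le2\Gamma$, and let $n=m_{\epsilon,\delta/3}$. There is an $(\epsilon,\delta)$-learner for $\cH$ with load at most $r$ and
\[
m_V=O\Big(\frac{t\Gamma^2}{b}+\frac1\beta\Big),\qquad m_L\le4^b(2\Gamma)^{O(t)}\log n\cdot\log\frac{\log n}{\delta}.
\]
It uses $\poly(\frac1\beta,\frac1\delta)\,n\log^2n$ crowd comparisons. Apart from one call to the learner of Assumption~\ref{as:pac}, its running time is polynomial in these query bounds.

In particular, for fixed $d,\delta,\beta$ there is a constant $C$ such that, for $\epsilon\le1/4$ and every $Q\ge((2\Gamma)^t\log\frac1\epsilon)^C$, some learner has load at most $r$, $m_L\le Q$ and
\[
m_V=O\Big(\min\Big\{\log\frac1\epsilon,\ t\Gamma+\frac{t\Gamma^2}{\log Q}\Big\}\Big).
\]
\end{theorem}

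\begin{remark}
For simplicity, Theorem~\ref{thm:upper} sorts the whole sample. The boosting algorithm of \cite{ZS23} saves the logarithmic factors in the number of comparisons. It uses the label pool only in its binary search, so Algorithm~\ref{alg:search} can be substituted there. It is then called $O(1/\beta)$ times, and for fixed $\beta$ the order of $m_V$ is unchanged.
\end{remark}

\section{Conclusion}

We determined the trade-off between verified queries, crowd labels and load in semi-verified learning with comparisons, for a comparison pool of fixed quality. The bounds match in $\alpha$, $\eta$, $r$ and $Q$ when $r\le c\log(1/\alpha)$ and $Q$ is above the stated polynomial. At larger loads they match for each fixed $\eta$. We have not determined the best dependence on $\beta$, or the trade-off for smaller label budgets. As in \cite{ABHM17,ZS23}, our algorithm assumes that an adversarial answer does not depend on which other questions the worker is asked. The lower bounds also hold against workers who can adapt in this way.

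\appendix

\section{Omitted Proof of Theorem~\ref{thm:warm}}\label{app:warm}

We use the targets $y_j$ of Section~\ref{sec:lower}. In this appendix and the next, $\ell$ is the largest integer with $2^\ell<1/\epsilon$. Thus $\ell\ge1$ and $\ell=\Theta(\log\frac1\epsilon)$.

Both appendices use the following count. Let $n\le2^\ell$, and suppose that a run of the learner can be generated from $j$ and a random seed that is independent of $j$. If for each seed there are at most $K$ different outputs as $j$ varies, then the success probability for uniform $j$ is at most $K/n$. Hence
\begin{equation}\label{eq:count}
K\ge 2n/3.
\end{equation}
If the pool does not depend on $j$, the seed and the verified labels determine the run, and we can take $K=2^{m_V}$.

For the first claim, let $n=\min\{\lfloor1/\alpha\rfloor,2^\ell\}\ge2$, and let the pool be uniform on $y_0,\dots,y_{n-1}$. It satisfies Assumption~\ref{as:label} for every $j$, so $2^{m_V}\ge2n/3$. For the second claim, let $n=2^\ell$, and let the pool be uniform on $\{y_j,-y_j\}$. At load one its labels are independent fair coins, so again $2^{m_V}\ge2n/3$. \qed

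\section{Omitted Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
(a) A random worker answers $x_1,\dots,x_p$ with $a_1,\dots,a_p\in\{\pm1\}$ with probability $\E\prod_k(1+a_kg(x_k))/2$. For $p\le r$, this depends only on the moments of order at most $r$. Fix the target, the sample and the learner's coins. The probability of a finite transcript that is consistent with them is a product of such terms, one for each worker. It is therefore the same for both pools.

(b) The case $p=0$ of \eqref{eq:weight} gives $\E W=1$. Reweight the probability space by $1-W/A\ge0$. The resulting law of $g$ has total mass $1-1/A$. Add mass $1/(2A)$ at each of the workers $\gamma y_j$ and $-\gamma y_j$. By \eqref{eq:weight}, this restores exactly what the reweighting removed from each moment of order at most $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
We treat each place $s$ separately, with independent randomness.

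\medskip\noindent\emph{Step 1: Fourier expansion.}
Identify $\mathbb Z_{2M}$ with $\{-M,\dots,M-1\}$. Let $q(u)=\sign(u)$ for $u\ne0$, and let $q(0)=\one[s=S]$. Then
\[
y_{j,s}(i)=\one\big[i[{<}s]=j[{<}s]\big]\;q(i[s]-j[s]).
\]
Write $q(u)=\sum_\nu\hat q(\nu)e^{\pi\iu\nu u/M}$. For $s=S$, the function $q$ is a square wave. Its coefficients vanish for even $\nu$. For odd $\nu$ with $|\nu|<M$ they have modulus $1/(M|\sin(\pi\nu/2M)|)\le1/|\nu|$, so the moduli sum to at most $2+\log M$. Changing $q(0)$ to zero adds at most one to this sum. In both cases $\|\hat q\|_1\le3+\log M\le4b$.

\medskip\noindent\emph{Step 2: one question.}
Draw $\nu$ with probability $|\hat q(\nu)|/\|\hat q\|_1$. For each digit string $v$ of length $s-1$, draw an independent uniform point $\psi(v)$ on the unit circle. Define
\[
\varphi(i)=\frac{\|\hat q\|_1}{4b}\,\psi(i[{<}s])\,e^{\pi\iu\nu\, i[s]/M},\qquad
\omega_j=\frac{\hat q(\nu)}{|\hat q(\nu)|}\,\overline{\psi(j[{<}s])}\,e^{-\pi\iu\nu\, j[s]/M}.
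\]
Then $|\varphi(i)|\le1$, $|\omega_j|=1$ and $\E[\omega_j\varphi(i)]=y_{j,s}(i)/(4b)$. Multiplying all the $\psi(v)$ by a common phase preserves their law. Hence, for integers $a$ and $p\ge0$,
\begin{equation}\label{eq:phase}
\E[\omega_j^{\,a}\,\varphi(i_1)\cdots\varphi(i_p)]=0\qquad\text{unless }a=p.
\end{equation}

\medskip\noindent\emph{Step 3: any number of questions.}
Draw $N\ge1$ with $\Pr(N=k)=2^{-k}$, and take $N$ independent copies $(\varphi^{(l)},(\omega^{(l)}_j)_j)$ of Step 2. Define
\[
G_s=\frac1N\sum_{l=1}^N\varphi^{(l)},\qquad \Pi_j=\prod_{l=1}^N\omega_j^{(l)},\qquad
V_{j,s}=1+u_N(\Pi_j-\overline{\Pi_j}),\qquad u_N=\frac{(2zN)^N}{N!}.
\]
Condition on $N$, and expand $Z=\prod_{k=1}^pG_s(i_k)$ as a sum over assignments of the $p$ factors to the $N$ copies. By \eqref{eq:phase}, we have $\E[\overline{\Pi_j}Z\mid N]=0$ for all $p$, and $\E[Z\mid N]=0$ for $p\ge1$. In $\E[\Pi_jZ\mid N]$, only the bijective assignments contribute, so
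\[
\E[\Pi_jZ\mid N]=\one[N=p]\,\frac{N!}{N^N}\prod_{k=1}^p\frac{y_{j,s}(i_k)}{4b}.
\]
Averaging over $N$ gives $\E[V_{j,s}Z]=\prod_k\frac z{4b}y_{j,s}(i_k)$ for $p\ge1$, and $\E V_{j,s}=1$ for $p=0$.

\medskip\noindent\emph{Step 4: all places.}
Let $V_j=\prod_{s=1}^SV_{j,s}$. The claimed identity follows from Step 3 and independence. We have $u_N\le(2ez)^N\le2ez\le\sqrt{t/S}$. Since $\Pi_j-\overline{\Pi_j}$ is purely imaginary, $|V_{j,s}|^2\le1+4t/S$. Therefore $|V_j|\le e^{2t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pools}]
A complex measure $\mu$ with total variation $\|\mu\|$ can be realized by a weighted sample. We draw a point from $|\mu|/\|\mu\|$ and give it the weight $\|\mu\|\,d\mu/d|\mu|$, which has modulus $\|\mu\|$. The weighted mean of a function is then its integral against $\mu$.

\medskip\noindent(a) Put $U=8b\gamma/z=16e\gamma b\max\{1,\sqrt{S/t}\}$. Lemma~\ref{lem:extra} gives measures $\mu_1,\mu_2$ on $[-1,1]$ such that, for $0\le p\le r$,
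\[
\int\xi^p\,d\mu_1(\xi)=\iu^p,\qquad \int\tau^p\,d\mu_2(\tau)=\one[p\text{ is even}]\,U^p,
\]
with $\|\mu_1\|\le(2e)^r$ and $\|\mu_2\|\le(e(1+U))^{2t}$. For $\mu_2$, apply the lemma with degree $2t$ and average the measure with its reflection. This is why an odd load is no better than the even load below it.

Take weighted samples $\xi$ and $\tau$ of these measures, independent of each other and of the variables of Lemma~\ref{lem:field}. Define
\[
Y(i,s)=\frac\tau2\big(\operatorname{Re}G_s(i)+\xi\operatorname{Im}G_s(i)\big)\in[-1,1].
\]
Let $W_j$ be the real part of the product of $V_j$ and the two sample weights. A product of $p\le r$ entries of $Y$ is $\tau^p$ times a polynomial in $\xi$ of degree at most $r$. Integration against $\mu_1$ substitutes $\iu$ for $\xi$. Since $(U/2)\cdot z/(4b)=\gamma$, Lemma~\ref{lem:field} gives
\begin{equation}\label{eq:Y}
\E\Big[W_j\prod_{k=1}^pY(i_k,s_k)\Big]=\one[p\text{ is even}]\prod_{k=1}^p\gamma\,y_{j,s_k}(i_k),\qquad 0\le p\le r.
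\end{equation}
Taking the real part of the weight is harmless, because $Y$ and the right side are real. With $s_k=\sigma_j(i_k)$, this is \eqref{eq:weight} for the worker $i\mapsto Y(i,\sigma_j(i))$. The weight is bounded by
\[
A_1=e^{2t}(2e)^r(e(1+U))^{2t}.
\]

\medskip\noindent(b) We replace $\sigma_j$ by a random function whose law does not depend on $j$. Apply Lemma~\ref{lem:extra} at the point $-3$, and change variables by $\rho=(3+x)/4$. This gives a real measure $\mu_3$ on $[1/2,1]$ with $\|\mu_3\|\le(4e)^r$ that evaluates polynomials of degree at most $r$ at $\rho=0$. Take a weighted sample $\rho$ of $\mu_3$, independent of everything above.

Mark each digit string of length $1,\dots,S-1$ independently with probability $\rho$. Let $\hat\sigma(i)$ be the smallest $s\in\{1,\dots,S-1\}$ for which the prefix of $i$ of length $s$ is unmarked, or $S$ if there is none. The single pool consists of the workers $g(i)=Y(i,\hat\sigma(i))$.

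Let $B_j$ be the event that the prefixes of $j$ of lengths $1,\dots,S-1$ are all marked. Let $W_j'$ be $\rho^{-(S-1)}\one[B_j]$ times the sample weight of $\rho$. Then $|W_j'|\le2^t(4e)^r$, because $S\le t$. On $B_j$, we have $\hat\sigma(i)=\sigma_j(i)$ exactly when $\sigma_j(i)=S$ or the prefix of $i$ of length $\sigma_j(i)$ is unmarked. For $\sigma_j(i)<S$, that prefix is not a prefix of $j$. Hence, for $p\le r$,
\[
\Pr\big(\hat\sigma(i_k)=\sigma_j(i_k)\text{ for all }k\le p\ \big|\ \rho,B_j\big)=(1-\rho)^a,
\]
where $a\le r$ is the number of distinct prefixes involved. Since $y_{j,s}(i)=0$ for $s\ne\sigma_j(i)$,
\[
\E\Big[W_j'\prod_{k=1}^p y_{j,\hat\sigma(i_k)}(i_k)\Big]=\int(1-\rho)^a\,d\mu_3(\rho)\cdot\prod_{k=1}^py_j(i_k)=\prod_{k=1}^py_j(i_k).
\]
Conditioning on $\rho$ and the marks and applying \eqref{eq:Y}, we see that $W_jW_j'$ satisfies \eqref{eq:weight} for $g$.

\medskip
In both parts the weight is bounded by $A=A_1\,2^t(4e)^r$. As $r\le3t$, there is an absolute constant $C_0$ with
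\[
2A\le\Big(\frac{C_0}2\big(1+\gamma b\max\{1,\sqrt{S/t}\}\big)\Big)^{2t}.
\]
The two hypotheses of the proposition make the right side at most $1/\alpha$. Lemma~\ref{lem:plant}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c\le1/\log C_0$, so that $\alpha^{-1/(2t)}\ge C_0$. Let $b_0=\lfloor\Gamma/C_0\rfloor$. Then $b_0\ge1$ and $b_0=\Theta(\Gamma)$. The learner succeeds on the pools of Proposition~\ref{prop:pools} that give mass at least $\alpha$ to $\gamma y_j$. By Lemma~\ref{lem:plant}(a), it also succeeds on the reference pools that agree with them.

\medskip\noindent\emph{The term $t\Gamma$.}
Let $b=\min\{b_0,\ell\}$ and $S=\min\{t,\lfloor\ell/b\rfloor\}$, so that $n=2^{bS}\le2^\ell$. The pool of Proposition~\ref{prop:pools}(b) does not depend on $j$. By \eqref{eq:count}, $2^{m_V}\ge\frac23\,2^{bS}$. Since $m_V$ is an integer,
\begin{equation}\label{eq:first}
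m_V\ge bS\ge\min\{tb_0,\ell/2\}.
\end{equation}
This proves the theorem for $Q=\infty$.

\medskip\noindent\emph{The term $t\Gamma^2/\log Q$.}
Now let $b=\lceil2\log_2(Q+1)\rceil$. If $b>b_0$, then $t\Gamma^2/\log Q=O(t\Gamma)$, and \eqref{eq:first} suffices. If $\ell<b\le b_0$, then \eqref{eq:first} gives $m_V\ge\ell/2$, which also suffices. So assume $b\le\min\{b_0,\ell\}$, and let
\[
S=\min\big\{\lfloor tb_0^2/b^2\rfloor,\ \lfloor\ell/b\rfloor\big\}\ge1.
\]
We use the pool of Proposition~\ref{prop:pools}(a). Let the seed consist of the sample, the learner's coins, the arrays $Y$ of all the workers, and uniform variables that generate their answers. Given the seed, the run is determined by the verified labels and by the values $\sigma_j(i)$ at the crowd queries.

Let $\lambda_k$ be the largest value of $\sigma_j(i)-1$ among the first $k$ crowd queries, with $\lambda_0=0$. The first $\lambda_k$ digits of $j$ can be read from a query that attains this value. Consider the next query $i$. If it disagrees with these digits, they determine $\sigma_j(i)$. Otherwise $\sigma_j(i)=\lambda_{k+1}+1$. By induction, the run is determined by the verified labels and the sequence $\lambda_1,\dots,\lambda_Q$, which we keep constant after the last query.

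This sequence is nondecreasing and takes values in $\{0,\dots,S-1\}$. It is specified by the first time, if any, at which it reaches each of $1,\dots,S-1$. So there are at most $(Q+1)^{S-1}$ such sequences, and \eqref{eq:count} gives
\[
2^{m_V}(Q+1)^{S-1}\ge\tfrac23\,2^{bS}.
\]
Since $3\le Q+1\le2^{b/2}$, we obtain $m_V\ge bS/2\ge\frac14\min\{tb_0^2/b,\ \ell\}$. Together with \eqref{eq:first}, this is the claimed bound.

\medskip\noindent\emph{Persistent noise.}
The worker $\gamma y_j$ makes fresh independent errors at rate $\eta$. For the persistent version, let every worker answer a repeated question with its first answer. A learner with load $r$ can simulate such workers from the original ones by never repeating a question. The same bound follows.
\end{proof}

\section{Omitted Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
If $L$ is sound, Assumption~\ref{as:label} gives $\E_{\cP_{\rm good}}L(g)\ge\gamma\|L\|$. Since $\Phi(u)\ge(u/\kappa)^{2t}\ge0$, Jensen's inequality gives
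\[
\Psi(L)\ge\alpha(\gamma\|L\|/\kappa)^{2t}=(\|L\|/(\kappa\Gamma))^{2t}.
\]
For the estimate we may assume $\|L\|>0$. Draw a worker $g$ and repeat the following $2t$ times independently. Choose a term $k$ with probability $|w_k|/\|L\|$, ask for the label of $z_k$, and multiply the answer by $\|L\|\sign(w_k)$. Given $g$, the resulting numbers $X_1,\dots,X_{2t}$ are independent with mean $L(g)$. Hence $\prod_{l=1}^t(1+X_{2l-1}X_{2l}/\kappa^2)$ has mean $\Psi(L)$, and its absolute value is at most $\Phi(\|L\|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The sum \eqref{eq:forms} contains the $\lfloor(j-1)/2\rfloor$ indices just below $j$ and the $\lfloor(M-j)/2\rfloor$ indices just above it. These are $M/2-1$ indices in total. As $b\ge2$,
\[
\frac b3\le\log\frac M2\le\sum_{k=1}^{M/2-1}\frac1k\le\|F_j\|\le2(1+\log M)\le3b.
\]

Fix a worker $g$. For each $i$, the map $j\mapsto2i-j$ permutes the forms in which $i$ occurs, and it negates the coefficient $1/(i-j)$. Therefore
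\begin{equation}\label{eq:mean}
\sum_{j=1}^MF_j(g)=0.
\end{equation}

Put $v_i=g(x_{\max C_i})$ for $1\le i<M$, and $v_i=0$ for all other integers $i$. We compare $F_j(g)$ with the full sum $\sum_{i\ne j}v_i/(i-j)$. At most $j/2$ indices in $\{1,\dots,M\}$ are omitted below $j$, each at distance at least $j/2$. At most $(M-j+1)/2$ are omitted above $j$, each at distance at least $(M-j+1)/2$. So the two sums differ by at most $2$. Theorem~\ref{thm:hilbert} and Minkowski's inequality give
\begin{equation}\label{eq:moments}
\Big(\frac1M\sum_{j=1}^M|F_j(g)|^p\Big)^{1/p}\le2p+2\le3p\qquad(p\ge2).
\end{equation}

For real $u$, we have $\Phi(u)=(1+\iu u/\kappa)^t(1-\iu u/\kappa)^t$, and each linear factor has modulus at least one. Hence $\Phi(u+v)/\Phi(u)$ is a product of $2t$ factors $1+\theta v$ with $|\theta|\le1/\kappa$. Its coefficient of $v^p$ has modulus at most $\binom{2t}p\kappa^{-p}\le(2et/(p\kappa))^p$. Take $u=L(g)$ and $v=F_j(g)$, and average over $j$. The linear term vanishes by \eqref{eq:mean}, so \eqref{eq:moments} gives
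\[
\frac1M\sum_{j=1}^M\frac{\Phi(L(g)+F_j(g))}{\Phi(L(g))}\le1+\sum_{p\ge2}\Big(\frac{6et}{\kappa}\Big)^p\le1+\frac t{2S}.
\]
The last step uses $6et/\kappa=\frac12\sqrt{t/S}\le\frac12$. Multiply by $\Phi(L(g))$ and average over $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
A removed cell is an interval without survivors, so it lies inside one gap. Let $I$ be the gap that contains $j^*$. Consider the moment when the last cell is removed from $I$, and let that cell be $C_j$ among $C_1<\dots<C_M$.

No other $C_i$ meets $I$. Otherwise a point of $C_i\cap I$ would be removed later, as part of a cell inside $I$. Thus $\max C_i<j^*$ for $i<j$, and $\max C_i>j^*$ for $i>j$. So in each term of $F_j$, the instance $x_{\max C_i}$ has label $\sign(i-j)$. This is the sign of its coefficient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
\emph{Queries.} Each round verifies at most $b+1$ labels. The total is at most $S(b+1)=O(t\Gamma^2/b)$.

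Consider one call to \textsc{Shortlist}. When it first halves a cell of a given size, no larger cell is present, so no further cell of that size is created. It therefore halves at most $M$ cells of each size, and at most $M\ell$ cells in all. There are no more removals than halvings. Hence \textsc{Search} makes at most $SM^2\ell$ estimates.

Each form whose potential is estimated has norm at most $3bS$. By \eqref{eq:param}, we have $(3bS/\kappa)^2=O(\Gamma^2)$ and $S/t=O(\Gamma^2)$. So the estimator of Lemma~\ref{lem:potential} is bounded by $(2\Gamma)^{O(t)}$, and the required accuracy is $\Omega(\Gamma^{-2})$. We average it over $(2\Gamma)^{O(t)}\log(2SM^2\ell/\delta)$ fresh workers. By Hoeffding's inequality and a union bound, all estimates are then accurate with probability at least $1-\delta$. Each worker gives $2t$ labels. Since $b\le2\Gamma$ and $S=O(t\Gamma^2)$, the total is at most $4^b(2\Gamma)^{O(t)}\ell\log(2\ell/\delta)$.

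\medskip\noindent\emph{Correctness.} A value that \textsc{Search} returns has been confirmed by the oracle. Suppose that all estimates are accurate but all $S$ rounds fail. By Lemma~\ref{lem:step} and $\Psi\ge1$, every form $F$ stored during \textsc{Shortlist}$(L)$ satisfies
\[
\Psi(L+F)\le\Big(1+\frac t{2S}\Big)\Psi(L)+\frac t{2S}\le\Big(1+\frac tS\Big)\Psi(L).
\]
As $\Psi(0)=1$, the final form has $\Psi(L)\le e^t$. On the other hand, it is sound by Lemma~\ref{lem:sound}, and $\|L\|\ge Sb/3$. Lemma~\ref{lem:potential} gives
\[
\Psi(L)\ge\Big(\frac{b\sqrt{S/t}}{36e\,\Gamma}\Big)^{2t}\ge\Big(\frac{170}{36e}\Big)^{2t}>e^t,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $n$ instances, sort them by Lemma~\ref{lem:sort}, and find $j^*$ by Proposition~\ref{prop:search}. This labels the whole sample, which we pass to the learner of Assumption~\ref{as:pac}. Giving each of the three steps failure probability $\delta/3$ proves the first part.

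For the second part, note that $\log n=O(\log\frac1\epsilon)$. Take $b=\min\{\lfloor2\Gamma\rfloor,\lfloor\frac14\log_2Q\rfloor\}$. If $C$ is large enough, then $b\ge2$ and $m_L\le4^b\sqrt Q\le Q$. This choice gives $m_V=O(t\Gamma+t\Gamma^2/\log Q)$. If $\log\frac1\epsilon$ is smaller than this bound, we find $j^*$ by binary search with verified labels instead.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Extrapolation]\label{lem:extra}
For every integer $k\ge1$ and every $u\in\mathbb C$, there is a finitely supported complex measure $\mu$ on $[-1,1]$ with $\|\mu\|\le(e(1+|u|))^k$ such that $\int P\,d\mu=P(u)$ for all polynomials $P$ of degree at most $k$. The measure is real if $u$ is real.
\end{lemma}

\begin{proof}
Use Lagrange interpolation at the points $-1+2l/k$ for $l=0,\dots,k$. The $l$-th coefficient has modulus at most $(1+|u|)^k(k/2)^k/(l!\,(k-l)!)$. These bounds sum to $(1+|u|)^kk^k/k!\le(e(1+|u|))^k$.
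\end{proof}

\begin{theorem}[Discrete Hilbert transform, \cite{BK19}]\label{thm:hilbert}
For $2\le p<\infty$ and every real sequence $v\in\ell^p(\mathbb Z)$,
\[
\Big(\sum_{j\in\mathbb Z}\Big|\sum_{i\ne j}\frac{v_i}{i-j}\Big|^p\Big)^{1/p}\le\pi\cot\Big(\frac\pi{2p}\Big)\|v\|_p\le2p\,\|v\|_p.
\]
\end{theorem}

Boundedness of this operator goes back to M.~Riesz and Titchmarsh. Any bound of order $p$ would serve for our purpose. The last lemma is the guarantee of \textsc{Semi-Verified-Quicksort} in \cite{ZS23}, combined with their bound on the number of restarts.

\begin{lemma}[Sorting, \cite{ZS23}]\label{lem:sort}
Under Assumption~\ref{as:comp}, any $n\ge2$ instances can be sorted by $f^*$ with probability at least $1-\delta$, using $O(1/\beta)$ verified comparisons, $\poly(\frac1\beta,\frac1\delta)\,n\log^2n$ crowd comparisons, and no labels.
\end{lemma}

\end{document}
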